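# The Adaptive τ-Lasso under Adversarial Contamination: Oracle Properties up to the Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—Mozafari-Majd and Koivunen proved that the adaptive τ-Lasso has the oracle property when the number of predictors $p$ is fixed and the sample contains no outliers. We remove both restrictions. Suppose that $k$ of $p$ sub-Gaussian predictors are active, that $k\log(np)=o(n)$, and that an adversary replaces the covariates and responses of $m$ of the $n$ observations. We add a leverage mask, which leaves clean data unchanged with high probability. Under a minimum-signal condition, the estimator then selects the true model and keeps its oracle normal limit whenever $m(k+m\log n)=o(n)$. A final correction for very sparse models extends this range to
$$m\,\big(k+m\log(2k)\big)=o(n).$$
This threshold is sharp. Beyond it, no estimator is asymptotically normal uniformly over contrasts and contaminations, even for Gaussian data with known support. The errors need no moments. For fixed $p$, second moments of the predictors suffice and any $m=o(\sqrt n)$ is tolerated. Without a mask, three outliers can force an irrelevant variable into the model.

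## I. Introduction

Two things are usually asked of a robust estimator of a sparse regression vector. It should withstand outliers, including outliers in the covariates. It should also have the oracle property: it should find the active predictors, and estimate their coefficients with the limit law it would have had if they had been known.

The adaptive τ-Lasso of Mozafari-Majd and Koivunen [1] was designed for both purposes. It combines the τ-scale of Yohai and Zamar [2] with the weighted penalty of Zou [3], and refines the τ-Lasso of [4]. Its two guarantees, however, concern different data. The oracle property [1, Theorems 3 and 4] is proved for a clean sample and fixed $p$. For a contaminated sample, the breakdown theorem of [1] says only that the estimate stays bounded.

This paper determines how many outliers the oracle property itself can withstand. The contributions are as follows.

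- We prove that the adaptive τ-Lasso with a leverage mask recovers the support when $p\gg n$, even if a small constant fraction of the sample is replaced. We also bound its distance to an oracle that knows both the support and the clean sample (Theorems 1 and 2).
- We obtain the normal limit of [1], with the same variance, when $m(k+m\log n)=o(n)$. A correction replaces $\log n$ by $\log(2k)$ (Theorems 3 and 4).
- For fixed $p$, we extend the oracle theorem of [1] from $m=0$ to $m=o(\sqrt n)$, assuming only second moments of the predictors (Theorem 5).
- We prove that $m(k+m\log(2k))=o(n)$ is necessary for every estimator (Theorem 6), and that the mask cannot simply be omitted (Proposition 1).

As in [1], the results concern global minimizers. We do not claim a polynomial-time algorithm.

### A. Related work

The closest results fall into four groups.

- Oracle theorems for adaptive MM-, S- and τ-estimators [5], [6], [1] assume fixed $p$ and clean data. Smucler [7] proves normality of unpenalized S- and MM-estimators essentially when $p^3/n\to0$. Loh [8] treats local solutions of high-dimensional M-estimation problems for i.i.d. data. Avella-Medina and Ronchetti [9] study oracle properties and local stability of a robust quasi-likelihood estimator.
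- Work on contaminated sparse regression [10]–[13] gives error rates and some support recovery results, but not limit laws. Filtering the covariates before applying a classical robust estimator is the approach of [14] and [13]. Our masks follow it, with conditions resembling the subset smoothness condition of [15].
- In fixed dimension, the role of $\sqrt n$ outliers is classical [16]. Resende [17] proves Gaussian approximations for trimmed means under adversarial contamination. There each target is trimmed separately, whereas here one vector estimate must serve all contrasts.
- For a Gaussian mean in $\mathbb R^k$, Iverson, Kamath, Mouzakis and Smith [18] show that $m$ replacements can move any rate-optimal estimator by order $m/n+\sqrt{mk}/n$ in Euclidean norm. This is the closest precedent for Theorem 6. It does not imply that theorem, since an estimator can move without any change in its law, and it has no logarithmic term.

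Our proofs borrow the leave-one-out method [19], the two-point contamination argument [20], hidden-direction perturbations [21], and the correlation between an estimator and the score [22].

### B. Organization

Sections II and III fix the notation and the model, and Section IV defines the estimators. Section V states the oracle theorems. Section VI gives the limits of robustness, and Section VII concludes. All proofs are in the Supplemental Material that follows the references.

## II. Notation

The true coefficient vector $\beta_0\in\mathbb R^p$ has support $\mathcal A$. We put $k=|\mathcal A|\ge1$ and $\beta_{\min}=\min_{j\in\mathcal A}|\beta_{0,j}|$. The Euclidean and operator norms are written $\|\cdot\|$. The matrix $X_J$ consists of the rows of $X$ in $J$, and $X_{J,S}$ keeps only its columns in $S$. Clipping is written $[z]_L=\max(-L,\min(z,L))$, and $\Phi$ is the standard normal distribution function. Set
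$$h(j)=j\log\frac{en}{j},\qquad \omega=\sqrt{\frac{\log(np)}n},\qquad \eta=\frac{\sqrt{m\,h(m)}}n=\frac mn\sqrt{\log\frac{en}m},$$
with $h(0)=0$. The function $h$ increases on $[0,n]$, and $h(3m)\le3h(m)$.

Positive constants $c,C$ may change from line to line. They depend only on the quantities fixed in Assumptions 1–3 and on the mask level $\Lambda$. They do not depend on $n,p,k,m,\beta_0$ or the exponent $\gamma$ below.

## III. Data Model

The *clean sample* consists of $n$ i.i.d. pairs $(y_i,x_i)$ with
$$y_i=x_i^T\beta_0+u_i,\tag{1}$$
where $u_i$ is independent of $x_i$. We write $V=\mathbb E xx^T$, and $V_{\mathcal A}$ for its active block. The error law is fixed. The quantities $p,k,m,\beta_0$ and the law of $x$ may vary with $n$.

We observe an *$m$-contaminated sample*, in which at most $m$ pairs have been replaced by arbitrary values. The adversary may randomize, and may know the clean sample, $\beta_0$, the estimator and the contrast of interest.

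## IV. The Adaptive τ-Lasso with a Leverage Mask

### A. Definition

Fix $\delta\in(0,1)$ and two functions $\rho_0,\rho_1$ with derivatives $\psi_0,\psi_1$.

*Assumption 1:* For $l=0,1$:

1. $\rho_l$ is even, vanishes at zero, increases strictly on $[0,c_l]$, and equals one on $[c_l,\infty)$.
2. $\rho_l$ is twice continuously differentiable.
3. $\rho_l''$ is Lipschitz.

*Assumption 2:* $2\rho_1(t)-t\psi_1(t)\ge0$ for all $t$.

Tukey's bisquare satisfies both assumptions. The M-scale and τ-scale of $r\in\mathbb R^n$ are
$$s_n(r)=\inf\Big\{s>0:\frac1n\sum_i\rho_0(r_i/s)\le\delta\Big\},\qquad \tau_n^2(r)=\frac{s_n^2(r)}n\sum_i\rho_1\Big(\frac{r_i}{s_n(r)}\Big),$$
with $\tau_n=0$ when $s_n=0$. The pilot τ-Lasso and the adaptive τ-Lasso are
$$\hat\beta_{\rm PT}\in\arg\min_\beta\big\{\tau_n^2(y-X\beta)+\underline\lambda_n\|\beta\|_1\big\},\tag{2}$$
$$\hat\beta_{\rm AT}\in\arg\min_\beta\Big\{\tau_n^2(y-X\beta)+\lambda_n\sum_j\frac{|\beta_j|}{|\hat\beta_{{\rm PT},j}|^\gamma}\Big\},\tag{3}$$
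where $\gamma>0$. A zero pilot coordinate forces the same coordinate in (3) to be zero. Ties are broken by any measurable rule.

### B. Masking of leverage points

To *mask* an observation is to set its covariate vector to zero. For a constant $\Lambda$, consider the conditions
$$\|X_Jv\|\le\Lambda\big(\sqrt{h(|J|)}\,\|v\|+\sqrt{\log(np)}\,\|v\|_1\big)\quad\text{for all }J,v,\tag{4}$$
$$\|X_{J,S}\|\le\Lambda\big(\sqrt{h(|J|)}+\sqrt{|S|}\big)\quad\text{for all }J.\tag{5}$$
The *masked adaptive τ-Lasso* is computed in two passes.

1. Mask as few observations as possible so that (4) holds. Compute (2) and (3), and let $S$ be the support found by (3).
2. Mask as few further observations as possible so that (5) holds for this $S$. Recompute (3) with the same weights.

We write $\hat\beta_{\rm AT}$ for the result. Neither mask uses $m$.

### C. A correction for very sparse models

For $\theta=(s,W)$, define
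$$\varphi_\theta(z)=s\,\{W\psi_0(z/s)+\psi_1(z/s)\}.$$
For a residual vector $r$, put $t_i=r_i/s_n(r)$ and
$$\theta(r)=\Big(s_n(r),\ \frac{\sum_i\{2\rho_1(t_i)-t_i\psi_1(t_i)\}}{\sum_it_i\psi_0(t_i)}\Big).$$
On the masked sample, let $\hat\theta=\theta(y-X\hat\beta_{\rm AT})$. Given a level $L_n$, the *corrected estimator* $\check\beta$ minimizes
$$\sup_{\|v\|=1}\Big|\frac1n\sum_i\varphi_{\hat\theta}(y_i-x_i^T\beta)\,[x_i^Tv]_{L_n}\Big|\quad\text{over }\|\beta-\hat\beta_{\rm AT}\|\le n^{-1/3}.\tag{6}$$
Both $\beta$ and $v$ are restricted to the support of $\hat\beta_{\rm AT}$. If (6) is undefined, set $\check\beta=\hat\beta_{\rm AT}$. This step is used only in Theorem 4.

## V. Consistency and Oracle Properties

*Assumption 3:*

1. The error density is even, nonincreasing in $|u|$, and strictly decreasing in $|u|$ near zero.
2. For some $a_0,\nu>0$, we have $\mathbb P(|x^Tv|>a_0)\ge\delta+\nu$ for every unit vector $v$.
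3. For some $K$, we have $\mathbb E\exp\{(x^Tv)^2/K^2\}\le2$ for every unit vector $v$.

Gaussian designs whose covariance eigenvalues are bounded away from zero and infinity satisfy conditions 2 and 3. Throughout, $\Lambda\ge C_0K$ for a sufficiently large absolute constant $C_0$.

Let $s_0$ solve $\mathbb E\rho_0(u/s_0)=\delta$, and write $\bar u=u/s_0$. As in [1], put
$$W^0=\frac{\mathbb E\{2\rho_1(\bar u)-\bar u\psi_1(\bar u)\}}{\mathbb E\,\bar u\psi_0(\bar u)},\qquad\psi=W^0\psi_0+\psi_1,\qquad\sigma^2=s_0^2\frac{\mathbb E\psi^2(\bar u)}{\{\mathbb E\psi'(\bar u)\}^2}.$$
We say that $\hat\beta$ has the *oracle property under $m$ outliers* if, uniformly over all $m$-contaminations, $\mathbb P(\operatorname{sgn}\hat\beta=\operatorname{sgn}\beta_0)\to1$ and
$$\sup_{\|a\|=1}\ \sup_{z\in\mathbb R}\Big|\mathbb P\Big(\frac{\sqrt n\,a^T(\hat\beta-\beta_0)_{\mathcal A}}{\sigma(a^TV_{\mathcal A}^{-1}a)^{1/2}}\le z\Big)-\Phi(z)\Big|\to0.\tag{7}$$
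For fixed $p$ and $m=0$, this is the property established in [1].

We begin with the pilot. Write $\epsilon_n=\sqrt k\,\underline\lambda_n+\eta$.

**Theorem 1:** Under Assumptions 1–3, there are constants $C_1\ge1$, $c$ and $C$ with the following property. Suppose that $\underline\lambda_n\ge C_1\omega$ and $\epsilon_n\le c$. Then, with probability at least $1-n^{-6}$, simultaneously for all $m$-contaminated samples, the pilot of the first pass satisfies
$$\|\hat\beta_{\rm PT}-\beta_0\|\le C\epsilon_n.$$

*Proof:* Section S.II.

*Remark 1:* Rates of this type are known for other estimators [11]–[13]. Theorem 1 needs no bound on $\|\beta_0\|$, no side constraint and no preliminary scale estimate.

Let $\hat\beta_{\rm or}$ minimize the τ-scale of the **clean** residuals over vectors supported on $\mathcal A$. Define the effective threshold and the penalty bias by
$$t_n=\lambda_n^{1/(1+\gamma)},\qquad B_n=\lambda_n\Big\{\sum_{j\in\mathcal A}\big(2/|\beta_{0,j}|\big)^{2\gamma}\Big\}^{1/2}.$$
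For a sufficiently large constant $C_2$, our tuning condition is
$$\underline\lambda_n\ge C_1\omega,\qquad C_2(\epsilon_n+B_n)\le\min(t_n,1),\qquad\beta_{\min}\ge2t_n.\tag{8}$$

**Theorem 2:** Let Assumptions 1–3 and (8) hold. With probability at least $1-n^{-6}$, simultaneously for all $m$-contaminated samples, $\operatorname{sgn}\hat\beta_{\rm AT}=\operatorname{sgn}\beta_0$ and
$$\|\hat\beta_{\rm AT}-\hat\beta_{\rm or}\|\le C\Big(\frac{\sqrt{mk}}n+\eta+B_n\Big).\tag{9}$$
On the same event, no observation is masked if only responses were replaced.

*Proof:* Section S.III.

*Remark 2:* For clean data or response outliers, the results therefore apply to the unmodified estimator of [1].

*Remark 3:* Take $\underline\lambda_n=C_1\omega$ and $\gamma=2\log n$. If $2C_2\epsilon_n\le t_n\le\min(1,\beta_{\min}/6)$, then $B_n\le t_nn^{-3/2}$ and (8) holds for large $n$. Signals of order $\sqrt k\,\omega+\eta$ thus suffice, and $m/n$ may be a small constant.

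A fixed exponent also works. Suppose that $\beta_{\min}$ is bounded below, $m\le\sqrt n$, and $k\log(np)\le n^{1-\vartheta}$ for some $\vartheta>0$. Then $t_n=n^{-\vartheta/4}$ and $\gamma=4/\vartheta$ give (8) for large $n$, and $\sqrt nB_n\to0$.

**Theorem 3:** Let Assumptions 1–3 and (8) hold, with $k\log(np)=o(n)$ and $\sqrt nB_n\to0$. If
$$m(k+m\log n)=o(n),\tag{10}$$
then $\hat\beta_{\rm AT}$ has the oracle property under $m$ outliers.

*Proof:* Section S.IV.

**Theorem 4:** Keep the hypotheses of Theorem 3 other than (10), and let $k\le n^{1/10}$. Suppose that
$$L_n\le\log n,\qquad L_n^2/\log(2k)\to\infty,\qquad mL_n=o(\sqrt n).$$
Then $\check\beta$ has the oracle property under $m$ outliers.

*Proof:* Section S.V.

*Remark 4:* A suitable $L_n$ exists whenever $m^2\log(2k)=o(n)$. For $k>n^{1/10}$, the quantities $\log n$ and $\log(2k)$ are comparable. Theorems 3 and 4 together therefore cover the range
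$$m\big(k+m\log(2k)\big)=o(n).\tag{11}$$
Both theorems hold uniformly over any set of vectors $\beta_0$ on which their hypotheses hold uniformly.

In fixed dimension, a simpler mask works under weaker assumptions.

**Theorem 5:** Fix $p$, $\beta_0$, $\gamma$ and the law of $x$, with $V$ finite and nonsingular. Impose only Assumptions 1.1, 1.2, 2 and 3.1. Mask the observations with $\|x_i\|>L_n$, where $L_n\to\infty$ and $mL_n=o(\sqrt n)$, and compute (2) and (3). If
$$\underline\lambda_n=O(n^{-1/2}),\qquad\sqrt n\,\lambda_n\to0,\qquad n^{(1+\gamma)/2}\lambda_n\to\infty,$$
then the resulting estimator has the oracle property under $m$ outliers. When $m=0$, the mask may be omitted.

*Proof:* Section S.VI.

*Remark 5:* The case $m=0$ contains the oracle theorem of [1]. That theorem assumes $\sqrt n\lambda_n\to0$ and $n^{\gamma/2}\lambda_n\to\infty$, which forces $\gamma>1$. The conditions above are those of Zou [3] for least squares, and they allow every $\gamma>0$.

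## VI. Robustness

### A. The largest tolerable number of outliers

The next theorem applies to every estimator, and allows any limiting variance.

**Theorem 6:** Let $p=k=o(n)$, $x\sim N(0,I_k)$ and $u\sim N(0,1)$. Let $T_n$ be a possibly randomized estimator. Suppose that, for some constant $\sigma_T>0$,
$$\mathbb P\big(\sqrt n\,a^T(T_n-\beta_0)\le\sigma_Tz\big)-\Phi(z)\to0\tag{12}$$
uniformly over $z$, unit vectors $a$, $\beta_0\in[1,3]^k$ and $m$-contaminations. Then (11) holds.

*Proof:* Section S.VII.

*Remark 6:* A randomized estimator can generate independent inactive Gaussian columns itself, so the bound extends to $p>k$. Consider the standard Gaussian model with $k\log(np)=o(n)$ and nonzero coefficients in $[1,3]$. By Remarks 3 and 4, the oracle property under $m$ outliers is uniformly attainable in this model **if and only if** (11) holds.

### B. Failure of selection without a mask

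**Proposition 1:** Let Assumptions 1 and 2 hold, with $n\delta>3$ and $\underline\lambda_n,\lambda_n,\gamma>0$. Take a sample for which, at every $\beta$, more than $n\delta$ of the residuals numbered $4,\dots,n$ are nonzero. For any $j$, the first three observations can be replaced so that every solution of the unmasked problems (2) and (3) has $\hat\beta_{{\rm AT},j}\ne0$.

*Proof:* Section S.VIII.

*Remark 7:* When the errors have a density, almost surely at most $p$ residuals vanish at once. The condition on the sample then holds as soon as $p+3<n(1-\delta)$. A high breakdown point therefore does not protect the selected model.

## VII. Conclusion

With a leverage mask, and a final correction in very sparse models, the oracle property of the adaptive τ-Lasso extends to $p\gg n$ and to adversarial contamination. It holds throughout the range $m(k+m\log(2k))=o(n)$, and no estimator has a larger range. Whether a polynomial-time estimator can attain this range is not addressed here.

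# Supplemental Material

Section S.I collects preliminary lemmas. Sections S.II–S.VII prove Theorems 1–6, and Section S.VIII proves Proposition 1. In Sections S.I–S.VI, $(x_i,u_i)$ denotes the clean data and $P_n$ its empirical mean. In Sections S.I–S.V, the quantity $\sqrt k\,\omega+\eta$ is below a sufficiently small constant, as the hypotheses of Theorems 1–4 ensure. The standard inequalities named below can be found in [23].

## S.I. Preliminary Lemmas

Put
$$I=[s_0/2,2s_0],\quad\Theta=I\times[0,W^0+1],\quad\theta_0=(s_0,W^0),\quad\varphi=\varphi_{\theta_0},\quad b=\mathbb E\varphi'(u).$$
Then $\sigma^2=\mathbb E\varphi^2(u)/b^2$. On $\mathbb R\times\Theta$, the function $\varphi_\theta(z)$ and its first derivatives in $(z,\theta)$ are bounded and Lipschitz. Both $\varphi_\theta$ and $\partial_\theta\varphi_\theta$ are odd in $z$. Assumption 3 places the eigenvalues of $V$ in $[c,C]$.

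### A. The population loss

Let $R_l(z,s)=\mathbb E\{\rho_l((u-z)/s)-\rho_l(u/s)\}$. We have
$$\rho_l(z/s)=\int_0^{c_l}\psi_l(t)\,1\{|z|>st\}\,dt.\tag{S1}$$
Since $u$ is symmetric and unimodal, $R_l$ is even in $z$ and nondecreasing in $|z|$.

The law of $u$ is a mixture of uniform laws on intervals $[-v,v]$. By Assumption 3.1, the mixing law charges every subinterval of some $(0,v_0)$. Under the uniform law, $\mathbb E\psi_l'(u/s)=s\psi_l(v/s)/v$. This is nonnegative for all $v$, and positive on some such subinterval. Hence $\partial_z^2R_l(0,s)>0$ and $b>0$. Continuity, compactness and monotonicity now give
$$R_l(z,s)\ge c\min(z^2,1),\qquad s\in I.\tag{S2}$$

### B. An event for the clean sample

**Lemma 1:** There are a constant $u_0$ and an event $\mathcal E$ of probability at least $1-n^{-6}$ on which the following hold for $l=0,1$, all $s\in I$ and all $\theta\in\Theta$.

(a) The clean design satisfies (4), and satisfies (5) with $S=\mathcal A$.

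(b) $|(P_n-\mathbb E)g(u/s)|\le C\sqrt{\log n/n}$ for $g(t)=\rho_l(t)$ and $g(t)=t\psi_l(t)$.

(c) For all $\Delta\in\mathbb R^p$,
$$P_n\{\rho_l((u-x^T\Delta)/s)-\rho_l(u/s)\}\ge c\min(\|\Delta\|^2,1)-C\omega(\|\Delta\|_1+\omega).$$

(d) If $\|v\|=1$ and $\omega\|v\|_1\le c$, then $P_n1\{|x^Tv|>a_0/2,\ |u|\le u_0\}\ge\delta+\nu/2$.

(e) $\|P_n\,g(u)x\|_\infty\le C\omega$ when $g$ is $\varphi_\theta$ or a component of $\partial_\theta\varphi_\theta$.

(f) $\|P_n\,\varphi'(u)x_{\mathcal A}x_{\mathcal A}^T-bV_{\mathcal A}\|\le C\sqrt k\,\omega$.

*Proof:* For a fixed unit vector $v$, we have $\mathbb E\exp(\|X_Jv\|^2/K^2)\le2^{|J|}$. Markov's inequality and a $1/2$-net give
$$\|X_{J,S}\|^2\le4K^2(|J|+2|S|+z)$$
with probability at least $1-e^{-z}$. There are at most $e^{h(j)}$ row sets of size $j\ge1$, and $h(j)\ge\max(j,\log n)$. Take $z=10h(|J|)$ for $S=\mathcal A$, and $z=10h(|J|)+2|S|\log(np)$ for general $S$. The total failure probability is at most $2n^{-8}$, and the first choice gives (5).

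For (4), sort the coordinates of $v$ by magnitude and split them into blocks of size $q=\lceil h(|J|)/\log(np)\rceil$. The Euclidean norms of the blocks sum to at most $\|v\|+\|v\|_1/\sqrt q$. Applying the submatrix bound to each block gives (4). This proves (a).

Next, let $g(z,u)$ be bounded by one and $C$-Lipschitz in $z$, with $g(0,u)=0$. For each $R>0$, with probability at least $1-n^{-10}$,
$$\sup_{\|\Delta\|_1\le R}|(P_n-\mathbb E)g(x^T\Delta,u)|\le C\omega(R+\omega).\tag{S3}$$
Indeed, symmetrization and contraction bound the expected supremum by $CR\,\mathbb E\|n^{-1}\sum_i\varepsilon_ix_i\|_\infty\le CR\omega$, where the $\varepsilon_i$ are random signs. For functions bounded by one with standard deviation at most $v$, Talagrand's inequality bounds the supremum by twice its mean plus $C(v\sqrt{z/n}+z/n)$, with probability at least $1-e^{-z}$. Take $v=CR$ and $z=10\log n$.

The mean of the left side of (c) is at least $c\min(\|\Delta\|^2,1)$, by (S2) and Assumption 3.2. Apply (S3) for $s$ on a $1/n$-grid of $I$ and for the radii $R=2^j\omega\le2/\omega$, $j\ge0$. The grid error is at most $C/n$. If $\|\Delta\|_1>1/\omega$, then (c) holds because its left side is at least $-1$.

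For (d), choose $u_0$ with $\mathbb P(|u|>u_0)\le\nu/4$. Apply (S3) with $R=c/\omega$ to
$$g(z,u)=\min\{1,(2|z|/a_0-1)_+\}\,1\{|u|\le u_0\}.$$
Its mean at a unit vector is at least $\delta+3\nu/4$, and the deviation is at most $\nu/4$ for small $c$.

Parts (b) and (e) follow from the sub-Gaussian tail bound on $1/n$-grids. The summands in (e) are centered because $g$ is odd, and (a) controls the grid error. Finally, Bernstein's inequality on a $1/4$-net bounds the left side of (f) by $C\sqrt{(k+\log n)/n}$. ∎

### C. The scale functional

Let $d(r,r')=n^{-1}\sum_i\min(|r_i-r_i'|,1)$. Let $\mathcal R=\{r:d(r,u)<c\}$ for a small constant $c$, where $u$ is the clean error vector. The next two lemmas use only part (b) of Lemma 1.

**Lemma 2:** On $\mathcal R$, the map $\theta(r)$ is continuously differentiable, takes values in $\Theta$, and has $s_n(r)\ge3s_0/4$. For $r,r'\in\mathcal R$ and $s\in I$,
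$$\frac1n\sum_i\frac{r_i}s\psi_0\Big(\frac{r_i}s\Big)\ge c,\qquad\|\theta(r)-\theta(r')\|\le Cd(r,r'),\qquad\frac{\partial\tau_n^2}{\partial r_i}=\frac{\varphi_{\theta(r)}(r_i)}n.$$
Moreover, $\|\theta(u)-\theta_0\|\le C\sqrt{\log n/n}$.

*Proof:* The averages in (b) are Lipschitz in $s\in I$, and change by at most $Cd(r,r')$ when $r$ is replaced by $r'$. On $\mathcal R$ they are therefore uniformly close to their population values. Since $\mathbb E(u/s)\psi_0(u/s)$ is positive and continuous on $I$, the first inequality follows.

Thus $n^{-1}\sum_i\rho_0(r_i/s)$ has slope at most $-c$ on $I$, and crosses $\delta$ near $s_0$. This gives the bounds for $s_n$, and then for the ratio defining the second component of $\theta$. That ratio is nonnegative by Assumption 2. The implicit function theorem gives $\partial s_n/\partial r_i=\psi_0(t_i)/\sum_jt_j\psi_0(t_j)$. The chain rule then gives the derivative of $\tau_n^2$. ∎

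**Lemma 3:** Let $r^0\in\mathcal R$, $r\in\mathbb R^n$, $\alpha\in[0,1]$ and $e>0$. Suppose that
$$\frac1n\sum_i\{\rho_l(r_i/s)-\rho_l(r_i^0/s)\}\ge\alpha-e\qquad(l=0,1;\ s\in I).$$
Then $\tau_n^2(r)-\tau_n^2(r^0)\ge c\alpha-Ce$.

*Proof:* Write $A_l(s)$ and $A_l^0(s)$ for the averages of $\rho_l(r_i/s)$ and $\rho_l(r_i^0/s)$. By Lemma 2, $A_0^0$ has slope at most $-c_*$ on $I$, for a constant $c_*>0$. Put $s'=s_n(r^0)-2e/c_*$.

If $s'<s_0/2$, then $e\ge c_*s_0/8$. The claim then follows from $\tau_n^2(r)\ge0$ and $\tau_n^2(r^0)\le4s_0^2$.

Otherwise $A_0(s')\ge A_0^0(s')-e>\delta$, so $s_n(r)\ge s'$. By Assumption 2, $s^2A_1(s)$ is nondecreasing. Hence
$$\tau_n^2(r)\ge s'^2A_1(s')\ge s'^2A_1^0(s')+s'^2(\alpha-e).$$
The function $s^2A_1^0(s)$ is Lipschitz on $I$, so the first term on the right is at least $\tau_n^2(r^0)-Ce$. ∎

The same monotonicity shows that $\tau_n^2(r)=\sup_{s>0}s^2A_1(s)1\{A_0(s)>\delta\}$. In particular, $\tau_n^2$ is lower semicontinuous.

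## S.II. Proof of Theorem 1

Work on $\mathcal E$. Call a sample $(y',X')$ *admissible* if $X'$ satisfies (4) and the sample differs from the clean one in a set $O$ of at most $3m$ rows.

Masking all replaced rows leaves a design whose rows are clean or zero. That design satisfies (4), so the first pass masks at most $m$ rows and produces an admissible sample. Theorem 1 is therefore the case $\mu_j=\underline\lambda_n$ of the next lemma.

**Lemma 4:** Let $\mu\in[0,\infty]^p$ satisfy $\mu_j\ge C_1\omega$ for $j\notin\mathcal A$. Suppose that
$$\varrho:=\sqrt k\,\omega+\eta+\|\mu_{\mathcal A}\|\le c.$$
For an admissible sample, $\tau_n^2(y'-X'\beta)+\sum_j\mu_j|\beta_j|$ attains its minimum. Every minimizer $\beta_0+\Delta$ satisfies $\|\Delta\|\le C\varrho$ and $\omega\|\Delta\|_1\le C\varrho^2$.

*Proof:* Put $\tilde Q(\Delta)=\tau_n^2(y'-X'(\beta_0+\Delta))$.

*Step 1: A global lower bound.* The Cauchy–Schwarz inequality and (4) give
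$$\frac1n\sum_{i\in O}\big(|x_i^T\Delta|+|x_i'^T\Delta|\big)\le C(\eta\|\Delta\|+\omega\|\Delta\|_1).\tag{S4}$$
Since $\rho_l$ is Lipschitz, Lemma 1(c) holds for the admissible sample with this additional error. The vector $r^0=y'-X'\beta_0$ lies in $\mathcal R$, because $d(r^0,u)\le3m/n\le3\eta$. Lemma 3 yields
$$\tilde Q(\Delta)-\tilde Q(0)\ge c\,q(\Delta)-C_3(\omega\|\Delta\|_1+\eta\|\Delta\|+\omega^2),\tag{S5}$$
where $q(\Delta)=\min(\|\Delta\|^2,1)$ and $C_3\ge1$.

*Step 2: Quadratic growth.* Suppose that $\omega\|\Delta\|_1\le c\|\Delta\|$. We claim that (S5) then holds with $q(\Delta)=\|\Delta\|^2$, after decreasing the leading constant.

If $\|\Delta\|\ge4u_0/a_0$, Lemma 1(d) gives at least $(\delta+\nu/2)n-3m>\delta n$ residuals larger than $a_0\|\Delta\|/4$ in absolute value. At $s=a_0\|\Delta\|/(4\max(c_0,c_1))$, both $\rho$-functions equal one at these residuals. The M-scale is therefore at least $s$, and $\tilde Q(\Delta)\ge\delta s^2$. Since $\tilde Q(0)\le4s_0^2$, the claim follows when $\|\Delta\|$ exceeds a constant. Below that constant, the two versions of $q$ are comparable.

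*Step 3: The basic inequality.* Set $C_1=2C_3$. Let $\Delta$ be any point at which the objective is no larger than at $\Delta=0$. Then
$$\tilde Q(\Delta)-\tilde Q(0)\le\|\mu_{\mathcal A}\|\|\Delta\|-2C_3\omega\|\Delta_{\mathcal A^c}\|_1.$$
Together with (S5) and $\|\Delta_{\mathcal A}\|_1\le\sqrt k\|\Delta\|$, this gives
$$c\,q(\Delta)+C_3\omega\|\Delta\|_1\le C(\varrho\|\Delta\|+\omega^2).$$
If $\|\Delta\|\le\varrho$, both bounds follow. Otherwise the right side is at most $C\varrho\|\Delta\|$. Since $\varrho$ is small, Step 2 applies, and both bounds follow again. The sublevel set is bounded, so lower semicontinuity gives a minimizer. ∎

## S.III. Proof of Theorem 2

We first study the clean objective on the true support. We then prove selection, and finally compare the clean and contaminated gradients.

### A. Curvature on the true support

**Lemma 5:** Keep only the active columns. Let $X$ be the clean design, or that design with one row set to zero. Put $r=u-X\Delta$ and $Q(\Delta)=\tau_n^2(r)$. On $\mathcal E$, for $\|\Delta\|,\|\Delta'\|\le c$,
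$$\sup_{\theta\in\Theta}\Big\|\frac1n\sum_ix_i\,\partial_\theta\varphi_\theta(r_i)^T\Big\|\le C(\sqrt k\,\omega+\|\Delta\|),\tag{S6}$$
$$\|\nabla^2Q(\Delta)-bV_{\mathcal A}\|\le C(\sqrt k\,\omega+\|\Delta\|^{1/2}),\tag{S7}$$
$$\|\nabla^2Q(\Delta)-\nabla^2Q(\Delta')\|\le C\|X(\Delta-\Delta')\|_\infty.\tag{S8}$$
In particular, $\nabla^2Q\succeq cI_k$ on a ball of constant radius about zero.

*Proof:* By (5), $\|X\|\le C\sqrt n$ and $\|x_i\|^2\le C(k+\log n)$. Hence $r\in\mathcal R$. Zeroing one row changes the active parts of the averages in Lemma 1(e,f) by at most $C\sqrt k\,\omega$ in norm. Now (S6) follows from (e) and the Lipschitz property of $\partial_\theta\varphi_\theta$.

The vector $\theta=\theta(r)$ solves $\sum_i\chi_\theta(r_i)=0$, where
$$\chi_\theta(z)=\big(\rho_0(t)-\delta,\ Wt\psi_0(t)-2\rho_1(t)+t\psi_1(t)\big)^T,\qquad t=z/s.$$
Differentiating $\nabla Q=-n^{-1}\sum_i\varphi_\theta(r_i)x_i$ gives
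$$\nabla^2Q=\frac1n\sum_i\varphi_\theta'(r_i)x_ix_i^T-U_1M^{-1}U_2^T,$$
where
$$U_1=\frac1n\sum_ix_i\partial_\theta\varphi_\theta(r_i)^T,\qquad U_2=\frac1n\sum_ix_i\chi_\theta'(r_i)^T,\qquad M=\frac1n\sum_i\partial_\theta\chi_\theta(r_i).$$
The $2\times2$ matrix $M$ is triangular, and Lemma 2 bounds its diagonal entries away from zero. Thus $U_1$, $U_2$ and $M^{-1}$ are bounded. All scalar coefficients in these sums are Lipschitz in $(r_i,\theta)$. Together with $\|X\|\le C\sqrt n$ and Lemma 2, this proves (S8).

For (S7), the term $U_1M^{-1}U_2^T$ is controlled by (S6). In the first term, replace $\varphi_\theta'(r_i)$ by $\varphi'(u_i)$ and use (f). To bound the cost of this replacement, let $J=\{i:|x_i^T\Delta|>\|\Delta\|^{1/2}\}$, so that $|J|\le Cn\|\Delta\|$. Rows outside $J$ cost at most $C(\|\Delta\|^{1/2}+\omega)$. By (5), rows in $J$ cost at most
$$C\{k+h(|J|)\}/n\le C(k/n+\|\Delta\|^{1/2}).\qquad∎$$

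Apply Lemma 4 to the clean sample, with $\mu_j=0$ on $\mathcal A$ and $\mu_j=\infty$ elsewhere. It gives
$$\|\hat\beta_{\rm or}-\beta_0\|\le C\sqrt k\,\omega.\tag{S9}$$
By Lemma 5, the oracle estimator is unique and is a stationary point of $Q$.

### B. Selection

By Theorem 1 and (8), $\|\hat\beta_{\rm PT}-\beta_0\|_\infty\le t_n$. The penalties $\mu_j=\lambda_n|\hat\beta_{{\rm PT},j}|^{-\gamma}$ therefore satisfy
$$\mu_j\ge t_n\ge C_1\omega\quad(j\notin\mathcal A),\qquad\|\mu_{\mathcal A}\|\le B_n.$$
Take any admissible sample and any minimizer $\beta_0+\Delta$ with these penalties. Lemma 4 applies with $\varrho\le\epsilon_n+B_n$. It gives $\|\Delta\|\le C\varrho<t_n$, so the active signs are correct.

Let $r'$ be the residual vector of this fit. By (4), $\|X\Delta\|/\sqrt n\le C\varrho$, and so $r'\in\mathcal R$. Put $\theta=\theta(r')$. For every $j$,
$$|\partial_j\tilde Q(\Delta)|\le|P_n\varphi_\theta(u)x_j|+CP_n|x^T\Delta||x_j|+\frac Cn\sum_{i\in O}(|x_{ij}|+|x_{ij}'|)\le C\varrho.$$
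The three terms are bounded by Lemma 1(e), by the Cauchy–Schwarz inequality with (4), and by (S4), respectively. A nonzero inactive coordinate would require $|\partial_j\tilde Q(\Delta)|=\mu_j\ge t_n$. This is impossible when $C_2$ is large.

The first pass therefore gives $S=\mathcal A$. Masking the originally replaced rows would enforce (5), so the second pass masks at most $m$ further rows. Masking preserves (4). The final sample is thus admissible, and the argument above applies to it as well. If the covariates are clean, Lemma 1(a) shows that both masks are empty.

### C. Distance to the oracle

Let $\Delta=\hat\beta_{\rm AT}-\beta_0$. The clean and masked residual vectors at $\Delta$ lie in $\mathcal R$ and agree outside $O$. By Lemma 2, their values of $\theta$ differ by at most $Cm/n$. Both designs satisfy (5) with $S=\mathcal A$, so
$$\|\nabla Q(\Delta_{\mathcal A})-\nabla_{\mathcal A}\tilde Q(\Delta)\|\le\frac{Cm}n+\frac{C\sqrt m}n\big(\|X_{O,\mathcal A}\|+\|X'_{O,\mathcal A}\|\big)\le C\Big(\frac{\sqrt{mk}}n+\eta\Big).$$
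Optimality gives $\|\nabla_{\mathcal A}\tilde Q(\Delta)\|\le B_n$. Since $\nabla Q$ vanishes at the oracle estimator, strong convexity gives (9). ∎

## S.IV. Proof of Theorem 3

By (9) and (10), $\sqrt n\|\hat\beta_{\rm AT}-\hat\beta_{\rm or}\|\to0$ on $\mathcal E$, uniformly over contaminations. It remains to prove (7) for $\hat\beta_{\rm or}$. We keep only the active columns and write $V$ for $V_{\mathcal A}$. The proof shows that the error of the linear approximation has mean zero and small variance.

*Step 1: Symmetry.* Multiply each pair $(x_i,u_i)$ by an independent random sign. This changes neither the objective nor $\varphi(u_i)x_i$. It preserves Assumption 3 and the independence of $x_i$ and $u_i$. We may therefore assume that $x$ is symmetric.

Let $\hat\Delta(X,u)$ be the minimizer of $\tau_n^2(u-X\Delta)$ if it is unique and has norm at most one, and zero otherwise. For a unit vector $a$, put
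$$Z(X,u)=a^T\hat\Delta(X,u)-a^T(bV)^{-1}P_n\varphi(u)x.$$
This function is odd in $X$, so $\mathbb E(Z\mid u)=0$.

Let $X^{(i)}$ be $X$ with row $i$ set to zero. Define $Q_i$, $\hat\Delta_i$ and $Z_i$ from $(X^{(i)},u)$. Since $Z_i$ does not depend on $x_i$, the Efron–Stein inequality, applied conditionally on $u$, gives
$$\mathbb EZ^2\le\sum_i\mathbb E(Z-Z_i)^2.\tag{S10}$$

*Step 2: Leaving one row out.* On $\mathcal E$, Lemma 4 with $m=1$ and Lemma 5 show that $\hat\Delta$ and all $\hat\Delta_i$ are stationary points of norm at most $C\sqrt k\,\omega$.

Let $H_i=\nabla^2Q_i(\hat\Delta_i)$ if this matrix exists and lies within $C(\sqrt k\,\omega)^{1/2}$ of $bV$. Otherwise let $H_i=bV$. By (S7), the first case applies on $\mathcal E$. The matrix $H_i$ depends only on $(X^{(i)},u)$, which is independent of $x_i$. There is therefore an event $\mathcal E'\subset\mathcal E$, of probability at least $1-2n^{-6}$, on which
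$$|x_j^TH_i^{-1}x_i|\le C\|x_j\|\sqrt{\log n}\qquad\text{for all }j\ne i.$$
On $\mathcal E'$, the vectors $v_i=H_i^{-1}x_i/n$ satisfy
$$\|v_i\|\le\frac{C\sqrt{k+\log n}}n,\qquad\|X^{(i)}v_i\|_\infty\le\frac{C\sqrt{(k+\log n)\log n}}n.$$

Put $\hat r=u-X\hat\Delta$ and $\hat\varphi_i=\varphi_{\theta(\hat r)}(\hat r_i)$. These scores are bounded, and $\sum_j\hat\varphi_jx_j=0$. At $\hat\Delta$, zeroing row $i$ changes $\theta$ by at most $C/n$. Hence (S6) gives
$$\|\nabla Q_i(\hat\Delta)-\hat\varphi_ix_i/n\|\le C\sqrt k\,\omega/n.$$
On the other hand, Taylor's formula and (S8) give
$$\|\nabla Q_i(\hat\Delta_i+\hat\varphi_iv_i)-\hat\varphi_ix_i/n\|\le C(k+\log n)\sqrt{\log n}/n^2.$$
Both bounds are $o(1/n)$, because $k\log(np)=o(n)$. By strong convexity of $Q_i$, uniformly in $i$ on $\mathcal E'$,
$$\|\hat\Delta-\hat\Delta_i-\hat\varphi_iv_i\|=o(1/n).$$

*Step 3: The variance.* On $\mathcal E'$, it follows that
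$$n(Z-Z_i)=\hat\varphi_i\,a^T\{H_i^{-1}-(bV)^{-1}\}x_i+\{\hat\varphi_i-\varphi(u_i)\}\,a^T(bV)^{-1}x_i+o(1).$$
The first term has second moment at most $C\sqrt k\,\omega$, because $\hat\varphi_i$ is bounded and $H_i$ is independent of $x_i$.

For the second term, Lemma 2 gives, on $\mathcal E$,
$$\frac1n\sum_i\{\hat\varphi_i-\varphi(u_i)\}^4\le\frac Cn\sum_i\{\hat\varphi_i-\varphi(u_i)\}^2\le Ck\omega^2.$$
By the Cauchy–Schwarz inequality, its second moment on $\mathcal E'$, averaged over $i$, is at most $C\sqrt k\,\omega$.

We always have $|Z-Z_i|\le2+C|a^TV^{-1}x_i|/n$. The complement of $\mathcal E'$ therefore contributes $O(n^{-2})$ to the sum in (S10). We conclude that $n\mathbb EZ^2\to0$, uniformly in $a$.

Finally, the variables $\varphi(u_i)a^T(bV)^{-1}x_i$ are i.i.d. and centered. They have variance $\sigma^2a^TV^{-1}a\ge c$ and bounded third absolute moments. The Berry–Esseen theorem gives (7). ∎

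## S.V. Proof of Theorem 4

By Theorem 2, we may keep only the active columns. Write $L=L_n$, $V=V_{\mathcal A}$ and $\Delta_*=(bV)^{-1}P_n\varphi(u)x$. Then $\|\Delta_*\|=O_P(\sqrt{k/n})$. All estimates below are uniform over contaminations.

*Step 1: Expansion.* Apply (S9) to the model containing only the active predictors. This gives $\|\hat\beta_{\rm or}-\beta_0\|=O_P(\sqrt{k\log n/n})$. By (9) and Lemma 2,
$$\|\hat\beta_{\rm AT}-\beta_0\|+\|\hat\theta-\theta_0\|=o_P(n^{-1/3}).$$
With probability tending to one, the ball in (6) therefore contains $\beta_0+\Delta_*$ and lies within distance $2n^{-1/3}$ of $\beta_0$.

Let $\Psi(\Delta,v)$ be the average in (6) at $\beta=\beta_0+\Delta$. Restoring the clean sample changes it by $O(mL/n)$. Taylor's formula gives, uniformly on the ball,
$$\Psi=P_n\Big(\big\{\varphi(u)+\partial_\theta\varphi_{\theta_0}(u)^T(\hat\theta-\theta_0)-\varphi'(u)x^T\Delta\big\}[x^Tv]_L\Big)+O\Big(Ln^{-2/3}+\frac{mL}n\Big).$$
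The remainder is $o(n^{-1/2})$.

Let $g$ be a component of $\partial_\theta\varphi_{\theta_0}(u)$ or of $\varphi'(u)x$. Symmetrization and contraction give
$$\mathbb E\sup_{\|v\|=1}|(P_n-\mathbb E)\,g\,[x^Tv]_L|\le C\sqrt{k/n}.$$
In the second and third terms of the expansion, we may thus replace the empirical coefficients by their means at a cost $O_P(k^{3/2}n^{-5/6})=o_P(n^{-1/2})$. The second term then vanishes by symmetry. The third becomes $-b\,v^TV\Delta+O(e^{-cL^2}\|\Delta\|)$, where $e^{-cL^2}=o(k^{-1/2})$.

*Step 2: Removing the clipping from the first term.* Consider the centered process
$$Y(v)=\sqrt n\,P_n\,\varphi(u)\{x^Tv-[x^Tv]_L\},\qquad\|v\|=1.$$
Its increments are sub-Gaussian with scale $C\|v-v'\|$. Put $\varepsilon=e^{-L^2}$. Dudley's inequality bounds its expected oscillation over distances at most $\varepsilon$ by
$$C\int_0^\varepsilon\sqrt{k\log(3/t)}\,dt\le C\varepsilon L\sqrt k\to0.$$
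The sphere has an $\varepsilon$-net of log-cardinality at most $CkL^2$. By the Cauchy–Schwarz inequality, each summand of $Y(v)$ has $j$th absolute moment at most $j!\,C^je^{-cL^2}$ for $j\ge2$. Bernstein's maximal inequality bounds the expected maximum of $|Y|$ over the net by
$$C\big(e^{-cL^2/2}L\sqrt k+kL^2/\sqrt n\big)\to0.$$
Hence $\sup_v|Y(v)|=o_P(1)$.

*Step 3: Conclusion.* Uniformly on the ball, we have shown that
$$\sup_v|\Psi(\Delta,v)|=\|bV(\Delta-\Delta_*)\|+o_P(n^{-1/2})+o(k^{-1/2})\|\Delta\|.$$
At $\Delta_*$ this is $o_P(n^{-1/2})$. Minimality therefore gives $\|\check\beta-\beta_0-\Delta_*\|=o_P(n^{-1/2})$, and (7) follows as in Section S.IV. The signs are correct because $\sqrt{k/n}=o(\beta_{\min})$ by (8). ∎

## S.VI. Proof of Theorem 5

Fix an arbitrary sequence of contaminations. Let $\tilde Q(\Delta)$ be the squared τ-scale of the masked sample at $\beta_0+\Delta$. This sample differs from the clean one in $o_P(n)$ rows. Inequality (S2), Lemma 1(b), and Lemmas 2 and 3 use none of the omitted assumptions.

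*Step 1: Consistency.* The sets $\{(x,u):|u-x^T\Delta|>z\}$ form a Vapnik–Chervonenkis class. By (S1), the averages of $\rho_l((u-x^T\Delta)/s)$ therefore converge to their means uniformly in $\Delta$ and $s$. Since $V$ is nonsingular, compactness gives $\inf_{\|v\|=1}\mathbb E\min\{(x^Tv)^2,1\}>0$. Now (S2) and Lemma 3 yield, uniformly in $\Delta$,
$$\tilde Q(\Delta)-\tilde Q(0)\ge c\min(\|\Delta\|^2,1)-o_P(1).$$
The pilot penalty at $\beta_0$ tends to zero, so the pilot is consistent. The adaptive penalty at $\beta_0$ is then $o_P(1)$, so the adaptive estimator is also consistent.

*Step 2: The gradient.* Let $\Delta_n=o_P(1)$ be any random sequence. We claim that
$$\nabla\tilde Q(\Delta_n)=bV\Delta_n-P_n\varphi(u)x+o_P(\|\Delta_n\|+n^{-1/2}).\tag{S11}$$
Put $\bar x=x1\{\|x\|\le L_n\}$, or $\bar x=x$ if there is no mask. By Lemma 2, the value $\theta_n$ of $\theta$ at $\Delta_n$ tends to $\theta_0$ in probability, and
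$$\nabla\tilde Q(\Delta_n)=-P_n\varphi_{\theta_n}(u-\bar x^T\Delta_n)\bar x+O(mL_n/n).$$
The last term is absent when $m=0$. By dominated convergence,
$$\mathbb E\Big[\|x\|^2\sup_{\|\theta-\theta_0\|+\|\Delta\|\le\varepsilon}|\varphi_\theta'(u-x^T\Delta)-\varphi'(u)|\Big]\to0\qquad(\varepsilon\to0).$$
Taylor's formula, Markov's inequality and the law of large numbers therefore give
$$P_n\varphi_{\theta_n}(u-\bar x^T\Delta_n)\bar x=P_n\varphi_{\theta_n}(u)\bar x-\{bV+o_P(1)\}\Delta_n.$$

Let $Y_l(s)=\sqrt nP_n\psi_l(u/s)\bar x$. Both $Y_l(s)$ and $Y_l'(s)$ are centered, with second moments bounded on $I$. Hence $Y_l(s_0)=O_P(1)$ and
$$\|Y_l(s)-Y_l(s_0)\|^2\le|s-s_0|\int_I\|Y_l'\|^2=|s-s_0|\,O_P(1).$$
Since also $\mathbb E\|x-\bar x\|^2\to0$, we obtain $P_n\varphi_{\theta_n}(u)\bar x=P_n\varphi(u)x+o_P(n^{-1/2})$. This proves (S11).

*Step 3: Optimality.* At the pilot, $\|\nabla\tilde Q\|_\infty\le\underline\lambda_n$. By (S11), the pilot is root-$n$ consistent. The adaptive penalties $\mu_j=\lambda_n|\hat\beta_{{\rm PT},j}|^{-\gamma}$ thus satisfy, in probability,
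$$\sqrt n\,\mu_j\to0\quad(j\in\mathcal A),\qquad\sqrt n\,\mu_j\to\infty\quad(j\notin\mathcal A).$$
At $\Delta=\hat\beta_{\rm AT}-\beta_0$, the optimality conditions give $\Delta^T\nabla\tilde Q(\Delta)\le\|\mu_{\mathcal A}\|\|\Delta\|$. By (S11), both $\Delta$ and $\nabla\tilde Q(\Delta)$ are $O_P(n^{-1/2})$.

A nonzero inactive coordinate requires $|\partial_j\tilde Q(\Delta)|=\mu_j$, and this has probability tending to zero. The active block of (S11) then reads
$$\Delta_{\mathcal A}=(bV_{\mathcal A})^{-1}P_n\varphi(u)x_{\mathcal A}+o_P(n^{-1/2}).$$
The central limit theorem completes the proof. ∎

## S.VII. Proof of Theorem 6

Suppose that (12) holds and (11) fails. Along a subsequence, and for a fixed $c>0$, one of the following holds:

- $k$ is bounded and $m\ge c\sqrt n$;
- $k\to\infty$ and $mk\ge cn$;
- $k\to\infty$ and $m^2\log k\ge cn$.

Step 1 excludes the first case. Steps 2 and 3 give a criterion for a contradiction when $k\to\infty$. Steps 4 and 5 verify it in the other two cases.

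We use the following coupling twice. Suppose that $m\to\infty$, and that two laws for one observation have total variation distance at most $m/(2n)$. Under the maximal coupling of each row, their i.i.d. samples differ in at most $m$ rows with probability tending to one. Thus one sample is within $o(1)$ in total variation of an $m$-contamination of the other.

*Step 1: Bounded $k$.* Compare $\beta_0=2\cdot\mathbf1$ with $\beta_0+ce_1/\sqrt n$, where $e_1$ is the first coordinate vector. The laws of one observation are within $c/(2\sqrt n)\le m/(2n)$ in total variation. By the coupling and (12), under the second law $\sqrt n\,e_1^T(T_n-\beta_0)$ converges both to $N(0,\sigma_T^2)$ and to $N(c,\sigma_T^2)$. This is impossible.

*Step 2: Correlation with the score.* From now on, $k\to\infty$. Draw $\beta_0\sim N(2\cdot\mathbf1,n^{-1/2}I_k)$ independently of everything else. It lies in $[1,3]^k$ with probability tending to one. Put $D=T_n-\beta_0$ and $g=X^Tu$. We claim that, for clean data,
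$$\|D\|=O_P(\sqrt{k/n}),\qquad g^TD/k\to1\ \text{in probability}.\tag{S12}$$

Let $a$ be an independent uniform unit vector. By (12), $\sqrt n\,a^TD$ is tight. It has the law of $\sqrt{n/k}\,\|D\|\cdot\sqrt k\,a_1$, where the independent factor $\sqrt k\,a_1$ tends to $N(0,1)$. This proves the first claim.

The posterior of $\beta_0$ is $N(\bar\beta,M^{-1})$, with $M=X^TX+\sqrt nI_k$ and $M\bar\beta=X^Ty+2\sqrt n\,\mathbf1$. Hence $z=M^{1/2}(\bar\beta-\beta_0)$ is standard normal and independent of $(y,X,T_n)$. Since $g=M^{1/2}z+\sqrt n(\beta_0-2\cdot\mathbf1)$,
$$g^TD=\|z\|^2+z^TM^{1/2}(T_n-\bar\beta)+O_P(kn^{-1/4}).$$
The vector $M^{1/2}(T_n-\bar\beta)=M^{1/2}D-z$ has norm $O_P(\sqrt k)$ and is independent of $z$. The middle term is therefore $O_P(\sqrt k)$. This proves (S12).

*Step 3: A criterion.* Suppose that there are a constant $\kappa>0$ and a joint law of $(X,u,a)$, with $\|a\|=1$, that have the following properties.

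1. Given $a$, the pair $(X,u)$ is within $o(1)$ in total variation of an $m$-contaminated sample, uniformly in $a$.
2. The marginal law of $(X,u)$ is within $o(1)$ in total variation of the clean law.
3. $\|k\,\mathbb E(a\mid X,u)-\kappa g/\sqrt n\|=o_P(\sqrt k)$ and $k\|\mathbb E(aa^T\mid X,u)\|=O_P(1)$.

We derive a contradiction. Set $y=X\beta_0+u$ and $\xi=\sqrt n\,a^TD$. By property 1 and (12), $\xi$ converges in law to $N(0,\sigma_T^2)$. By property 2, (S12) remains valid. Let $\mathcal F$ be generated by $X$, $u$, $\beta_0$ and the randomization of $T_n$. Property 3 gives
$$\mathbb E(\xi\mid\mathcal F)=\kappa\,g^TD/k+o_P(1)\to\kappa,\qquad\mathbb E(\xi^2\mid\mathcal F)=O_P(1).$$

Fix $\varepsilon>0$. For some constant $B$ and all large $n$, the event
$$\{\mathbb E(\xi\mid\mathcal F)\ge3\kappa/4,\ \mathbb E(\xi^2\mid\mathcal F)\le B\}$$
has probability at least $1-\varepsilon$. Put $R=4B/\kappa$. Use $|\xi-[\xi]_R|\le\xi^2/R$ on this event, and the Cauchy–Schwarz inequality on its complement. This gives
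$$\mathbb E[\xi]_R\ge(1-\varepsilon)\kappa/2-\big(\varepsilon\,\mathbb E[\xi]_R^2\big)^{1/2}.$$
By the normal limit, the left side tends to zero and $\limsup\mathbb E[\xi]_R^2\le\sigma_T^2$. This is a contradiction for small $\varepsilon$.

*Step 4: The case $mk\ge cn$.* Decrease $m$ to $\lceil cn/k\rceil$. Then $m\to\infty$, $mk/n\to c$, and $N=\lfloor n/m\rfloor\sim k/c$.

Take a clean sample and $N$ disjoint blocks of $m$ rows. Let $g_j$ be the sum of $u_ix_i$ over block $j$, and put $a_j=g_j/\|g_j\|$. The $a_j$ are i.i.d. uniform unit vectors, independent of the norms $\|g_j\|$. Choose a block uniformly at random, and let $a$ be its vector $a_j$.

Given $a$ and the chosen block, all other rows are still i.i.d. and clean. This is property 1, and property 2 holds exactly.

The ratio $\|g_j\|^2/(mk)$ is a product of independent $\chi_m^2/m$ and $\chi_k^2/k$ variables, so it tends to one in $L^1$. Fewer than $m$ rows lie outside the blocks. By independence,
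$$\mathbb E\Big\|g-\sqrt{mk}\sum_ja_j\Big\|^2\le N\,\mathbb E\big(\|g_1\|-\sqrt{mk}\big)^2+mk=o(nk).$$
Since $\mathbb E(a\mid X,u)=N^{-1}\sum_ja_j$, the first part of property 3 holds with $\kappa=\sqrt c$.

The matrix $(a_1,\dots,a_N)$ has the law of a $k\times N$ standard Gaussian matrix with normalized columns. The Gaussian matrix has norm $O_P(\sqrt k)$, and its column norms all exceed $\sqrt{k/2}$ with probability tending to one. Thus $(k/N)\|\sum_ja_ja_j^T\|=O_P(1)$, which is the second part.

*Step 5: The case $m^2\log k\ge cn$.* Let $z\sim N(0,1)$ and $q=k^{-1/4}$. Choose $L$ with $\mathbb P(|z|>L)=q$, so that $L\ge\frac12\sqrt{\log k}$ for large $k$. Define
$$\zeta(z)=\operatorname{sgn}(z)1\{|z|>L\},\qquad\zeta_1=\mathbb Ez\zeta(z)\ge Lq,$$
$$\phi(u)=u1\{|u|\le\log n\},\qquad\phi_2=\mathbb E\phi^2(u)\to1.$$
Put $\kappa=\sqrt c/2$ and $\alpha=\kappa/(\sqrt n\,\zeta_1)$. Draw $a$ uniformly. Given $a$, draw the pairs $(x_i,u_i)$ independently with density
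$$1+\alpha\,\phi(u)\,\zeta(a^Tx)$$
relative to the clean law. This is a probability density for large $n$, because $\alpha\log n\to0$. Its total variation distance from the clean law is at most
$$\alpha q/2\le\kappa/\sqrt{n\log k}\le m/(2n).$$
The coupling gives property 1.

Let $\ell_a$ be the likelihood ratio of the whole sample, and let $\mathbb E_0$ denote expectation under the clean law. For independent uniform $a,a'$, put $t=a^Ta'$. Then
$$\mathbb E_0\ell_a\ell_{a'}=\{1+G(t)/n\}^n,\qquad G(t)=n\alpha^2\phi_2\,\mathbb E_0\,\zeta(a^Tx)\zeta(a'^Tx).$$
Expanding $\zeta$ in Hermite polynomials shows that $G$ is an odd power series with nonnegative coefficients. Its linear coefficient is $\kappa^2\phi_2$. For large $k$, its coefficients sum to $G(1)\le\kappa^2/(L^2q)\le k^{1/4}$. Consequently,
$$|G(t)|\le k^{1/4}|t|,\qquad|G(t)-\kappa^2\phi_2t|\le k^{1/4}|t|^3.$$
We also have $|(1+G/n)^n-1-G|\le G^2e^{|G|}$, and $\mathbb Ee^{st}\le e^{s^2/(2k)}$ for all real $s$. Hölder's inequality therefore gives
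$$\mathbb E_0\ell_a\ell_{a'}=1+\kappa^2\phi_2t+R(t),\qquad\mathbb ER^2(t)=O(k^{-2}).\tag{S13}$$

With $\mathbb E_a$ denoting the uniform average over $a$, set
$$\bar\ell=\mathbb E_a\ell_a,\qquad w=\mathbb E_a(a\ell_a),\qquad\Gamma=\mathbb E_a\{(aa^T-I_k/k)\ell_a\}.$$
The variable $t$ is symmetric, with $\mathbb Et^2=1/k$ and $\mathbb Et^4\le3/k^2$. By (S13),
$$\mathbb E_0(\bar\ell-1)^2=\mathbb ER(t)=O(k^{-1}),$$
$$\mathbb E_0\|w\|^2=\kappa^2\phi_2/k+O(k^{-3/2}),$$
$$\mathbb E_0\|\Gamma\|_F^2=\mathbb E\{(t^2-1/k)R(t)\}=O(k^{-2}),$$
where $\|\cdot\|_F$ is the Frobenius norm. The first line gives property 2.

Direct calculation gives $\mathbb E_0w^Tg=n\alpha\phi_2\zeta_1=\sqrt n\,\kappa\phi_2$ and $\mathbb E_0\|g\|^2=nk$. Hence
$$\mathbb E_0\|kw-\kappa g/\sqrt n\|^2=k\kappa^2(1-\phi_2)+O(\sqrt k)=o(k).$$
By Bayes' formula, $\mathbb E(a\mid X,u)=w/\bar\ell$ and $\mathbb E(aa^T\mid X,u)=I_k/k+\Gamma/\bar\ell$. Since $\bar\ell\to1$ in probability, property 3 follows. All three cases are excluded. ∎

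## S.VIII. Proof of Proposition 1

Give the first three observations the response $Y$ and the covariate vectors $Me_j$, $Me_j$ and $M'e_j$, where $e_j$ is the $j$th coordinate vector. We choose $Y\le M\le M'$ in that order.

*Step 1: Uniform bounds.* Since $3<n\delta$, the M-scale is bounded above on bounded sets of $\beta$, whatever the first three residuals are. Comparison with $\beta=0$ places every pilot in a ball that does not depend on $Y,M,M'$. The adaptive weights are then bounded below, so the same holds for every solution of (3). Take a closed ball containing all these solutions, and increase its radius by one.

When more than $n\delta$ residuals are nonzero, the M-scale is the unique positive root of its defining equation, and it is continuous. On our ball it therefore lies in an interval $[s_-,s_+]\subset(0,\infty)$ that does not depend on the first three residuals.

Fix $Y\ge2\max(c_0,c_1)s_+$. Call a residual *saturated* if its absolute value is at least $Y/2$. Clipping the first three residuals at $Y/2$ leaves $\tau_n$ unchanged. By compactness, $\tau_n^2$ is then uniformly continuous in the other residuals, uniformly in the first three.

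By Assumption 2, $\tau_n^2$ is nondecreasing in each $|r_i|$. Replacing a saturated residual by zero lowers it by at least $s_-^2/n$. Indeed, the M-scale does not increase, and at the old scale the average of $\rho_1$ falls by $1/n$.

*Step 2: The pilot.* Suppose that $|\hat\beta_{{\rm PT},j}|\le Y/(2M)$. Then the first two residuals are saturated. Changing this coordinate to $Y/M$ makes both zero, and at worst saturates the third. This gains at least $s_-^2/n$. The changes due to the other residuals and to the penalty tend to zero as $M\to\infty$, uniformly in $M'$. For a large fixed $M$, every pilot therefore has $|\hat\beta_{{\rm PT},j}|>Y/(2M)$.

*Step 3: The adaptive fit.* Suppose that $\hat\beta_{{\rm AT},j}=0$. Then the first three residuals are saturated. Changing this coordinate to $Y/M'$ makes the third residual zero. As $M'\to\infty$, this lowers $\tau_n^2$ by at least $s_-^2/n-o(1)$. The penalty rises by at most $\lambda_n(2M/Y)^\gamma Y/M'$, which tends to zero. This contradicts minimality for large $M'$. ∎
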